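\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\se}{\theta}
\newcommand{\hs}{\widehat{\theta}}
\newcommand{\de}{\delta}
\newcommand{\vep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\err}{\mathscr{E}}

\begin{document}

\title{\bf How Many Stages Does Estimation with Guaranteed Precision Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many sampling stages are needed to guarantee a given precision and confidence under a given bound on the expected sample size. For every exponential family and every such bound, the answer at each parameter value is the length of an explicit Neyman--Pearson recursion. A single scheme attains it at all parameter values at once, up to constants that depend only on the dimension. We also characterize the problems that can be solved efficiently in $k$ stages. For the relative error of a small binomial or Poisson parameter, we find the exact trade-off between samples and stages at every precision and confidence.
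\end{abstract}

\section{Introduction}

The sample size needed to estimate a parameter with prescribed precision usually depends on the parameter. Sequential sampling adapts to it, but observations taken one at a time are expensive. Chen \cite{Chen} therefore constructed multistage schemes for binomial and Poisson parameters whose confidence level is guaranteed without prior information (see also \cite{ChenF,CC}). Three of his schemes have no bound on the number of stages, and their stage sizes are left to the user. This raises the basic design question. If the guarantee is to be rigorous and few samples are to be wasted, how many stages are needed, and how large should each one be?

Answers are known for particular problems. For a normal mean with unknown variance, one stage is insufficient and two suffice \cite{Dantzig,Stein}. Blum and Rosenblatt \cite{BR,BR2} gave sufficient conditions for multistage solvability, and examples in which no fixed number of stages will do. Efficient three-stage and multistage procedures were obtained in \cite{Hall,Lorden,Bartroff}, in limits where the parameter is held fixed. The closest work concerns batched bandit identification. Tao, Zhang and Zhou \cite{TZZ} and Tuynman and Degenne \cite{TD} proved lower bounds by following a chain of increasingly difficult instances. The bounds of \cite{TD} hold at each instance of Gaussian problems with a scaling property, and differ from the upper bounds there by logarithmic factors. Jin, Zhang and Zhou \cite{JZZ} gave a recursively defined, instance-dependent upper bound for best arm identification.

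We answer the question for all exponential families, with no regularity assumption on the parameter set, the quantity to be estimated, the margin of error or the bound on the expected sample size. One might expect that saving stages at one parameter value must cost stages at another. Our main result is that, up to constants, it need not. One scheme competes at every parameter value with the best scheme designed for that value.

Section 2 contains the general theory. Section 3 treats the binomial parameter, and includes an exact solution of the problem behind Theorem 3 of \cite{Chen}, which is to control the relative error without inverse sampling. Section 4 treats the Poisson parameter, for which arbitrarily large finite stage numbers occur. Section 5 concludes, and the proofs are in the appendices.

Probability and expectation under the parameter $\se$ are written $P_\se$ and $\E_\se$. Schemes and events may depend on auxiliary random numbers that are independent of the data. The symbols $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote the floor and the ceiling. We write $f\asymp g$ if $f/g$ lies between two positive constants. Constants such as $C_\eta$ and $C_{\eta,d}$ depend only on their subscripts and may change from line to line.

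\section{Estimation in Exponential Families}

Let $X_1,X_2,\dots$ be i.i.d.\ with density $\exp\{\nu(\se)\cdot T(x)-\psi(\se)\}$ with respect to a fixed measure. Here $\nu$ and $T$ take values in $\R^d$, $d\ge1$, and $\se$ ranges over an arbitrary set $\Theta$.

A precision requirement assigns to each $\se$ a set $A(\se)$ of acceptable estimates. We assume that $A(\se)$ is a nonempty compact interval or, if several quantities are estimated together, a product of a fixed number of such intervals. This covers absolute, relative and mixed error criteria for any function of $\se$. Except in Section 3.1, we assume $0<\de\le\frac16$.

A scheme has cumulative sample sizes $0=N_0\le N_1\le N_2\le\cdots$. After stage $\ell$ it uses the first $N_\ell$ observations either to stop and report an estimate or to choose $N_{\ell+1}$. Let $L\ge1$ be the number of stages and put $N=N_L$. The scheme is \emph{valid} if, under every $\se$, it stops almost surely and its estimate lies in $A(\se)$ with probability at least $1-\de$.

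A \emph{budget} is any function $B:\Theta\to[1,\infty)$. A scheme \emph{meets} $B$ if it is valid and $\E_\se N\le B(\se)$ for all $\se$. The budget is \emph{attainable} if some scheme, possibly fully sequential, meets it.

\subsection{The Stage Number}

For $t\ge0$, define the Neyman--Pearson function
\[
\beta_t(\se,\se')=\min\bigl\{P_{\se'}(D): D \text{ is an event based on } \lfloor t\rfloor \text{ observations},\ P_\se(D)\ge\tfrac12\bigr\}.
\]
It takes values in $(0,\frac12]$ and is nonincreasing in $t$. Let $n^*(\se)$ be the least integer $n\ge1$ for which the sets $A(\se')$ with $\beta_n(\se,\se')>\de$ have a common point, and let $n^*(\se)=\infty$ if there is no such $n$. This is the sample size at which one estimate serves all parameter values that remain plausible. Next, define
\[
F_\se(t)=\inf_{\se'\in\Theta}\frac{B(\se')}{\beta_t(\se,\se')}.
\]
Suppose that a scheme holding $t$ observations commits itself to $x$ observations with $P_\se$-probability $\frac12$. It then does so with $P_{\se'}$-probability at least $\beta_t(\se,\se')$, so the budget forces $x\le F_\se(t)$. The function $F_\se$ is nondecreasing and at most $2B(\se)$. Its initial value $F_0=2\inf B$ does not depend on $\se$.

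For $c>0$, define
\begin{equation}\label{rec}
u_0=0,\qquad u_{j+1}=u_j+c\,[\,u_j+F_\se(u_j)\,],\qquad K_c(\se)=\min\{j:u_j\ge n^*(\se)\}.
\end{equation}
We call $K_c(\se)$ the \emph{stage number}. The choice of $c$ affects it by at most a constant factor. Indeed, $r$ steps of (\ref{rec}) take $u$ to at least $c(1+c)^{r-1}[u+F_\se(u)]$, so
\begin{equation}\label{comp}
K_{c'}\le K_c\le rK_{c'}\qquad\text{if } c<c' \text{ and } c(1+c)^{r-1}\ge1+c'.
\end{equation}
Similarly, for $C\ge1$, the stage number of the budget $CB$ with constant $c$ is at least the stage number $K_{Cc}$ of $B$.

\subsection{Control of the Expected Number of Stages}

The stage number is a lower bound for every scheme at every parameter value.

\begin{theorem}\label{lower}
Let $0<\eta<1$ and $c\ge10^5\eta^{-4}$. Every scheme that meets $B$ satisfies, for every $\se$,
\[
P_\se\{L\ge(1-\eta)K_c(\se)\}\ge1-2\de-\eta,\qquad \E_\se L\ge(1-2\de-\eta)K_c(\se).
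\]
This remains true if $B$ is allowed to be infinite at some, but not all, parameter values.
\end{theorem}

Our main theorem is the converse.

\begin{theorem}\label{upper}
Let $B$ be attainable, $0<\eta<1$ and $c>0$. There is a valid scheme such that, for every $\se$,
\[
\E_\se L\le(1+\eta)K_c(\se),\qquad \E_\se N\le(1+\eta)(1+c)(1+C_\eta\, d\,c)\,B(\se).
\]
The constant $C_\eta$ does not depend on the family, the precision requirement, the budget or $\de$.
\end{theorem}

Let $L^*(\se;B)$ be the infimum of $\E_\se L$ over all schemes that meet $B$. A different scheme may be used for each $\se$ in this infimum.

\begin{corollary}\label{cor}
Let $B$ be attainable and $0<\eta<1$.

(i) One scheme meets $(1+\eta)B$ and has $\E_\se L\le C_{\eta,d}\,L^*(\se;2B)$ for all $\se$.

(ii) One scheme meets $C_\eta\, d\,B$ and has $\E_\se L\le\frac{1+\eta}{1-2\de}\,L^*(\se;B)$ for all $\se$.
\end{corollary}

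To deduce this, apply both theorems with $\eta/4$ in place of $\eta$. For (i), take $c$ small in Theorem \ref{upper}, apply Theorem \ref{lower} to $2B$, and use (\ref{comp}) and the remark after it. For (ii), take $c=10^5(\eta/4)^{-4}$ in both. In particular, the least expected number of stages under the budget $(1+\eta)B$ is $K_1(\se)$, up to factors that depend only on $\eta$ and $d$.

The scheme of Theorem \ref{upper} estimates $\se$ at each stage and substitutes the estimate into the recursion. It stops when a confidence set admits a common acceptable estimate, or when a given scheme that meets $B$ would have finished. The first of these rules and its geometric allocation of error follow \cite{Chen}.

The main difficulty is that every stage is another opportunity to order a sample that is far too large. A union bound would make the budget grow with the number of stages. Lemma \ref{over} removes this loss. Once an excessive order has appreciable probability, the event of placing it is itself a powerful test, and this forces the recursion to finish soon.

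\subsection{Control of the Maximum Number of Stages}

When the number of stages is subject to a fixed limit, the recursion gives the least possible limit exactly.

\begin{theorem}\label{kstage}
Let $B$ be any budget and let $k\ge1$ be an integer. The following are equivalent.

(i) For some constant $C$, a scheme with at most $k$ stages meets $CB$.

(ii) For some constant $c$, we have $K_c(\se)\le k$ for all $\se$.
\end{theorem}

\section{Estimation of Binomial Parameter}

In this section the observations are Bernoulli variables with mean $p\in(0,1)$.

\subsection{Control of Relative Error}

Let $0<\vep<1$, $0<\de<1$ and $A(p)=[(1-\vep)p,(1+\vep)p]$. For this requirement no constant need be lost. Call a pair $(R,\kappa)$ of positive numbers \emph{feasible} if there is a valid scheme for which $p\,\E_pN$ and $\E_pL/\ln(2/p)$ are bounded and
\[
\limsup_{p\to0}\,p\,\E_pN\le R,\qquad \limsup_{p\to0}\frac{\E_pL}{\ln(1/p)}\le\kappa.
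\]
Let $G_k$ be a gamma variable with shape $k$ and scale $1$. Define
\[
\err(0)=1,\qquad \err(k)=\min_{x>0}P\{|x/G_k-1|>\vep\}\quad\text{for }k\ge1.
\]

\begin{theorem}\label{exact}
The pair $(R,\kappa)$ is feasible if and only if there is a random variable $S$ with values in $\{0,1,2,\dots\}$ such that, with $s=P\{S\ge1\}$,
\begin{equation}\label{front}
\E S\le R,\qquad \E\,\err(S)\le\de,\qquad P\{1\le S\le k\}\le\kappa\sum_{i=1}^k\frac{(1-e^{-s/\kappa})^i}{i}\quad\text{for all }k\ge1.
\end{equation}
The same holds for a Poisson mean $\lm>0$, with the boundedness conditions imposed for $\lm<1$.
\end{theorem}

The variable $S$ represents the final number of successes. The last condition says that, given $S\ge1$, it is stochastically at least as large as the logarithmic series distribution with parameter $1-e^{-s/\kappa}$. The optimal scheme follows a randomly shifted geometric schedule until the first success. Such schedules are familiar in search theory \cite{BN}. The gamma-distributed pivot is obtained by the Poisson embedding of Huber \cite{Huber}.

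For example, let $\vep=0.1$ and $\de=0.05$. Huber's inverse sampling scheme uses $388/p$ observations on average, and $\err(388)\le\de$. The function $\err$ is nonincreasing, since $G_k$ is distributed as $G_{k+1}$ times an independent beta variable. Take $S=\max(Z,388)$, where $P\{Z=i\}=0.99^i/(i\ln100)$. Then $\E S\le388+100\cdot0.99^{389}/\ln100<388.5$, so $(388.5,\,1/\ln100)$ is feasible. While waiting for the first success, one can multiply the sample size by $100$ at each stage, at an asymptotic cost below $0.13\%$.

\subsection{Control of Higher-Order Error}

Let $\vep>0$ and $b>1$, and require that $|\widehat p-p|\le\vep p^{\,b}$. The exponent $b=2$ corresponds to estimating the mean waiting time $1/p$ with a fixed absolute error.

\begin{theorem}\label{power}
The budget $Cp^{1-2b}$ is attainable for large $C$. For every attainable budget $B(p)\asymp p^{1-2b}$ and every $c>0$,
\[
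K_c(p)=\frac{\ln\ln(1/p)}{\ln(2b-1)}+O(1)\qquad\text{as }p\to0.
\]
\end{theorem}

The leading term does not depend on $c$. Theorems \ref{lower} and \ref{upper} therefore give a scheme that meets $(1+\eta)B$ and whose expected number of stages is asymptotically within a factor $(1+\eta)/(1-2\de)$ of the least possible. Although this requirement is stricter than a relative error bound, it needs exponentially fewer stages.

\section{Estimation of Poisson Parameter}

Let the observations be Poisson variables with mean $\lm>0$. Consider first a fixed absolute error and the budget $B(\lm)=1+\lm$. Lemma \ref{ineq} gives $n^*(\lm)=O(1+\lm)$ and $F_\lm(1)\ge\min\{1+\lm/4,\,e^{\lm/4}/4\}$. Hence $K_c\le2$ for large $c$. As in Stein's problem, two stages suffice, with expected sample size $O(1+\lm)$.

Finer margins behave differently. Write $\exp_k$ for the $k$-fold iterate of the exponential function.

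\begin{theorem}\label{tower}
Let $k\ge2$, and require that $|\widehat\lm-\lm|\le1/\exp_k(\lm)$.

(i) There is a valid scheme with two stages.

(ii) Every valid scheme with at most $k$ stages has $\E_\lm N=\infty$ for every $\lm>0$.

(iii) There is a valid scheme with $k+1$ stages and $\E_\lm N=O\bigl((1+\lm)\exp_k(\lm)^2\bigr)$.
\end{theorem}

For large $\lm$, the bound in (iii) has the order of the sample size that the sample mean would need if $\lm$ were known. Thus, for every $k\ge2$, one additional stage can reduce the expected cost from infinity to this order.

\section{Conclusion}

The recursion (\ref{rec}) determines the number of stages needed for estimation with guaranteed precision in any exponential family, and one scheme attains it throughout the parameter space. The general construction has large constants, which we have not optimized, and it does not address the computation of $F_\se$. Corollary \ref{cor} is nearly sharp in samples or in stages, and we do not claim both at once in general. For the relative error of binomial and Poisson parameters, Theorem \ref{exact} is sharp in both, and its scheme is elementary.

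\appendix

\section{Proof of Theorem \ref{lower}}

We begin with two ways of strengthening a test by repetition.

\begin{lemma}\label{amp}
Let $D$ be an event based on $n$ observations, and let $a$ be a positive integer.

(i) If $P_\se(D)\ge1/a$, then $\beta_{an}(\se,\se')\le aP_{\se'}(D)$ for all $\se'$.

(ii) If $h>0$, $P_\se(D)\ge\de+2h$ and $P_{\se'}(D)\le\de$, then some event $D'$ based on $an$ observations has $P_\se(D')\ge1-1/(4ah^2)$ and $P_{\se'}(D')\le\de/(ah^2)$.
\end{lemma}

\begin{proof}
Repeat the experiment $a$ times independently. For (i), the event that $D$ occurs at least once has $P_\se$-probability at least $1-e^{-1}$ and $P_{\se'}$-probability at most $aP_{\se'}(D)$. For (ii), let $D'$ be the event that $D$ occurs at least $a(\de+h)$ times. The count has variance at most $a/4$ under $\se$ and at most $a\de$ under $\se'$. Now apply Chebyshev's inequality.
\end{proof}

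\begin{lemma}\label{early}
Let $0<\eta\le1$, and let $a\ge100/\eta^2$ and $1\le n<n^*(\se)$ be integers. Every valid scheme satisfies $P_\se\{N\le n/a\}\le2\de+2\eta/5$. Consequently $n^*(\se)$ is finite, and $n^*(\se)\le1+375\,\E_\se N$.
\end{lemma}

\begin{proof}
The sets $A(\se')$ with $\beta_n(\se,\se')>\de$ have no common point. In some coordinate, the supremum of their left endpoints therefore exceeds the infimum of their right endpoints. So there are $\se_1,\se_2$ with $\beta_n(\se,\se_i)>\de$ and $A(\se_1)\cap A(\se_2)=\emptyset$.

Let $D_i$ be the event that $N\le n/a$ and the estimate is outside $A(\se_i)$. It is based on $\lfloor n/a\rfloor$ observations, and $P_{\se_i}(D_i)\le\de$. If $P_\se(D_i)\ge\de+\eta/5$, then Lemma \ref{amp}(ii) with $h=\eta/10$ gives $\beta_n(\se,\se_i)\le\de$, which is false. Since $\{N\le n/a\}=D_1\cup D_2$, the first claim follows.

Taking $\eta=1$ and $a=100$ gives $P_\se\{N>n/100\}\ge4/15$ for all $1\le n<n^*(\se)$. This implies the other claims.
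\end{proof}

We now prove the theorem. Fix $\se$ and write $K=K_c(\se)$. This is finite by Lemma \ref{early}, and we may assume that $K\ge2$. Put $a=\lceil100/\eta^2\rceil$, so that $c>2a^2$, and put $m_j=\lfloor u_j/a\rfloor$. For $j\ge1$ we have $u_j\ge2c$, and hence $m_j\ge u_j/(2a)$. Define
\[
D_j=\{N_\ell\le m_j\text{ and }N_{\ell+1}>m_{j+1}\text{ for some }0\le\ell<L\}.
\]
This event is based on $m_j$ observations. By Markov's inequality, $P_{\se'}(D_j)\le B(\se')/m_{j+1}$ for every $\se'$. If $P_\se(D_j)\ge1/a$, then Lemma \ref{amp}(i) gives
\[
F_\se(u_j)\ge\frac{m_{j+1}}{a}\ge\frac{u_{j+1}}{2a^2}\ge\frac{c}{2a^2}F_\se(u_j).
\]
This is impossible, because $F_\se(u_j)$ is positive, and is finite as soon as $B$ is finite somewhere. Hence $P_\se(D_j)<1/a$.

Let $W$ be the number of the events $D_0,\dots,D_{K-2}$ that occur. Then $\E_\se W\le K/a$. Suppose that $N>m_{K-1}$. For each $j\le K-2$ such that $D_j$ fails, some stage ends in $(m_j,m_{j+1}]$. The last stage ends beyond all these intervals. Thus $L\ge K-W$.

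Lemma \ref{early} with $n=\lfloor u_{K-1}\rfloor$ gives $P_\se\{N>m_{K-1}\}\ge1-2\de-2\eta/5$. The first assertion follows because $P_\se\{W>\eta K\}\le1/(a\eta)\le\eta/100$. The second follows from $\E_\se L\ge K\,P_\se\{N>m_{K-1}\}-\E_\se W$. \qed

\section{Proof of Theorem \ref{upper}}

We use the following facts about the closed half-spaces of $\R^{d+1}$ (see \cite[Chapters 12 and 13]{DGL}). Put $V=d+2$. Half-spaces cut out at most $(em/V)^V$ subsets of any $m\ge V$ points. Moreover, the empirical measure $\widehat Q$ of $M\ge V$ independent points with law $Q$ satisfies
\begin{equation}\label{vc}
P\Bigl\{\sup_H|\widehat Q(H)-Q(H)|>t\Bigr\}\le8(eM/V)^Ve^{-Mt^2/32}.
\end{equation}
Every closed half-space is a pointwise limit of half-spaces with rational coefficients, so the suprema are measurable.

The next lemma applies the minimum distance idea of Yatracos \cite{Yat} to blocks of observations. Part (i) uses a large ghost sample, as in \cite{KPW}. The symbol $*$ means that no estimate is made.

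\begin{lemma}\label{pilot}
Let $C_0=10^8$. There is an absolute constant $C_1\ge24$ with the following property. For integers $n\ge0$ and $M\ge8V$, there is an estimator $\hs$, based on $M$ blocks of $n$ observations and taking countably many values in $\Theta\cup\{*\}$, such that for all $\se$:

(i) $P_\se\{\hs\ne*,\ \beta_n(\hs,\se)\le\alpha\}\le(C_0\alpha)^{M/8}$ for every $\alpha>0$.

(ii) If $0<\xi<1$ and $M\ge C_1(d+\ln(1/\xi))$, then with probability at least $1-\xi$, we have $\hs\ne*$ and the laws of $n$ observations under $\hs$ and $\se$ are within $\frac14$ in total variation.
\end{lemma}

\begin{proof}
Represent a block by the point $(Y,U)\in\R^{d+1}$, where $Y$ is the sum of $T$ over the block and $U$ is an independent uniform variable on $[0,1]$. Let $Q_\se$ be its law, and let $\widehat Q$ be the empirical measure of the $M$ points.

Choose a sequence in $\Theta$ whose values of $(\nu,\psi)$ are dense among all such values. By Scheff\'e's theorem, the corresponding distributions are dense in the family in total variation. Let $\hs$ be the first member $\se_0$ of the sequence with $\sup_H|\widehat Q(H)-Q_{\se_0}(H)|\le\frac18$, and let $\hs=*$ if there is none.

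For (ii), inequality (\ref{vc}) shows that $\sup_H|\widehat Q(H)-Q_\se(H)|\le\frac1{16}$ with probability at least $1-\xi$, provided that $C_1$ is large enough. On this event $\hs\ne*$ by density, and $\sup_H|Q_{\hs}(H)-Q_\se(H)|\le\frac14$. The total variation distance is attained on a likelihood ratio set, which is a half-space. This proves (ii).

For (i), we may assume that $\alpha<1/C_0$. By the Neyman--Pearson lemma, $\beta_n(\hs,\se)$ is attained on a set of the form $\{v\cdot Y>t\}\cup\{v\cdot Y=t,\ U\le u\}$. This set is the pointwise limit of the half-spaces $\{v\cdot Y-t+h(u-U)\ge0\}$ as $h\downarrow0$. The event in (i) therefore implies the event $D$ that some half-space $H$ has $Q_\se(H)<2\alpha$ and $\widehat Q(H)\ge\frac14$.

Add independent points with law $Q_\se$ to bring the total to $M'=M\lceil1/\alpha\rceil$. Given $D$, Markov's inequality shows that with probability at least $\frac12$ the half-space $H$ contains at most $4\alpha M'$ of the new points. It then contains at most $5\alpha M'$ points in all.

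By exchangeability, the first $M$ points may be regarded as a sample without replacement from all $M'$ points. A fixed subset of at most $5\alpha M'$ points contains $M/4$ or more of them with probability at most $2^M(5\alpha)^{M/4}$. Using $M'\le2M/\alpha$, $V\le M/8$ and $(eM/V)^V\le e^M$, we obtain
\[
P_\se(D)\le2\Bigl(\frac{eM'}V\Bigr)^V2^M(5\alpha)^{M/4}\le2e^M\Bigl(\frac2\alpha\Bigr)^{M/8}2^M(5\alpha)^{M/4}\le(25600\,e^8\alpha)^{M/8}.
\]
Since $25600\,e^8<C_0$, this proves (i).
\end{proof}

In the next three lemmas, $0<\xi\le\frac1{10}$ and $M=\lceil C_1(d+\ln(1/\xi))\rceil$. Note that $M\ge8V\ge24$.

For $s\ge0$, compute $\hs$ from $M$ blocks of length $4\lfloor s\rfloor$, and define
\[
J(s)=4F_{\hs}(4\lfloor s\rfloor),
\]
with $J(s)=0$ if $\hs=*$. This statistic uses at most $4Ms$ observations.

\begin{lemma}\label{jump}
For all $\se$, $s\ge0$ and $y>0$,
\[
P_\se\{J(s)\ge F_\se(s)\}\ge1-\xi,\qquad P_\se\{J(s)>y\}\le\bigl(4C_0B(\se)/y\bigr)^{M/8}.
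\]
\end{lemma}

\begin{proof}
Put $n=\lfloor s\rfloor$. On the event of Lemma \ref{pilot}(ii), any event that attains $\beta_n(\se,\se')$ has $P_{\hs}$-probability at least $\frac14$. Lemma \ref{amp}(i) then gives $\beta_{4n}(\hs,\se')\le4\beta_n(\se,\se')$ for all $\se'$, so $J(s)\ge F_\se(s)$. The second claim follows from $J(s)\le4B(\se)/\beta_{4n}(\hs,\se)$ and Lemma \ref{pilot}(i).
\end{proof}

For the stopping rule, compute $\hs$ from $\ell M$ blocks of length $n$, where $\ell\ge1$. If $\hs\ne*$, put
\[
\mathscr C=\{\se':\beta_n(\hs,\se')>\xi\de/(4C_0)\}.
\]
Call the sample \emph{conclusive} if $\hs\ne*$ and the sets $A(\se')$, $\se'\in\mathscr C$, have a common point. In that case its estimate is one such point, fixed in advance for each of the countably many pairs $(n,\hs)$. Put $a_0=\lceil144C_0/\xi\rceil$.

\begin{lemma}\label{cert}
Under $\se$, the probability that the sample is conclusive with an estimate outside $A(\se)$ is at most $(\xi\de/4)^\ell$. If $n\ge a_0n^*(\se)$, the sample is conclusive with probability at least $1-\xi$.
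\end{lemma}

\begin{proof}
An error requires $\se\notin\mathscr C$, so the first claim follows from Lemma \ref{pilot}(i).

For the second, suppose that $\beta_{n^*(\se)}(\se,\se')\le\de$. Lemma \ref{amp}(ii) with $h=\frac16$ gives an event $D'$ based on at most $n$ observations such that $P_\se(D')\ge\frac34$ and $P_{\se'}(D')\le36\de/a_0\le\xi\de/(4C_0)$. On the event of Lemma \ref{pilot}(ii) we have $P_{\hs}(D')\ge\frac12$, and so $\se'\notin\mathscr C$. On that event, therefore, $\mathscr C\subseteq\{\se':\beta_{n^*(\se)}(\se,\se')>\de\}$, and the sample is conclusive.
\end{proof}

The stage sizes are governed by the sequence
\begin{equation}\label{chain}
t_1=\ga F_0,\qquad t_{\ell+1}=\rho\, t_\ell+\ga J_\ell,
\end{equation}
where $J_\ell$ is the statistic $J(wt_\ell)$ computed from fresh observations, and $\rho,\ga,w$ are positive constants. The next bound does not involve the number of steps taken.

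\begin{lemma}\label{over}
Let $\rho\ge1+\xi$, $0<\ga\le1$ and $w>0$. For $t\ge0$, let $\sigma(t)$ be the first $\ell$ with $t_\ell\ge t$. There is an absolute constant $C_2$ such that
\[
\E_\se\,t_{\sigma(t)}\le\rho\, t+C_2\,\xi^{-1}\ga\ln(e/\ga)\,[\,t+B(\se)\,].
\]
\end{lemma}

\begin{proof}
Put $x=t+B(\se)$ and $J^*=\max\{J_\ell:t_\ell<x\}$, where an empty maximum is $0$. Then $t_{\sigma(t)}\le\rho t+\ga(F_0+J^*)$ and $F_0\le2x$. It remains to bound $\E_\se J^*$.

Fix $z\ge2$. Put $y=4C_0xz$ and $q(s)=P_\se\{J(s)>y\}$. By Lemma \ref{jump}, $q(s)\le\bar q:=z^{-M/8}$ for all $s$. Hence
\begin{equation}\label{layer}
P_\se\{J^*>y\}\le\E_\se\sum_{\ell:\,t_\ell<x}q(wt_\ell)=\int_0^{\bar q}\E_\se\,\#\{\ell:t_\ell<x,\ q(wt_\ell)>v\}\,dv.
\end{equation}

Fix $v\in(0,\bar q)$. Let $\ell_0$ be the first index counted on the right of (\ref{layer}), if there is one. Condition on $\ell_0$ and $t_1,\dots,t_{\ell_0}$, and put $s=wt_{\ell_0}$. For this fixed $s$, the event $\{J(s)>y\}$ is based on at most $4Ms$ observations and has $P_\se$-probability greater than $v$. By Lemma \ref{jump}, its probability under any $\se'$ is at most $4C_0B(\se')/y\le B(\se')/(2x)$. Lemma \ref{amp}(i) with $a=\lceil1/v\rceil\le2/v$ now gives
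\[
F_\se(s')\ge vx\qquad\text{for all }s'\ge8Ms/v.
\]

We count the indices $\ell\ge\ell_0$ with $t_\ell<x$ in three groups. At most $1+\log_\rho(8M/v)$ of them have $wt_\ell<8Ms/v$. At each later index, $J_\ell\ge vx$ with conditional probability at least $\frac12$, so this happens within two indices on average. From then on $t_\ell\ge\ga vx$, and at most $1+\log_\rho(1/(\ga v))$ further indices have $t_\ell<x$.

Since $\ln\rho\ge\xi/2$, the integrand in (\ref{layer}) is at most $4+2\xi^{-1}\ln(8M/(\ga v^2))$. Integration yields
\[
P_\se\{J^*>4C_0xz\}\le z^{-M/8}\Bigl[4+\frac2\xi\Bigl(\ln\frac{8M}\ga+2+\frac M4\ln z\Bigr)\Bigr]\le\frac{C\ln(e/\ga)}{\xi z^2},
\]
with $C$ absolute. For the last step, note that $z^{-M/8}\le z^{-2}z^{-M/24}$ and that $(M\ln z)\,z^{-M/24}$ is bounded. Integrating over $z\ge2$ shows that $\E_\se J^*$ is at most an absolute constant times $\xi^{-1}\ln(e/\ga)\,x$.
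\end{proof}

\paragraph{The scheme.}
Put
\[
\xi=\eta/10,\qquad\rho=1+\xi+c,\qquad w=c/\ga,\qquad g=2a_0/\xi^2.
\]
Here $\ga\in(0,1]$ depends only on $\eta$ and is so small that $3C_2\xi^{-1}\ga\ln(e/\ga)\le\xi$.

Take a scheme that meets $B$, and form a \emph{reference procedure} as follows. With probability $1-\xi$, run the scheme once. Otherwise run three independent copies and report the coordinatewise median. The median is acceptable whenever two of the three estimates are, so its error probability is at most $3\de^2\le\de/2$. The reference procedure thus has error probability at most $\de-\xi\de/2$. Its sample size $N'$ satisfies $\E_\se N'\le(1+2\xi)B(\se)$.

Stage $\ell$ of our scheme draws three groups of new observations at the same time.
\begin{itemize}
\item The first brings the total supplied to the reference procedure to $\lfloor t_\ell\rfloor$.
\item The second is used to compute $J_\ell$, and hence $t_{\ell+1}$ by (\ref{chain}).
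\item The third consists of $\ell M$ blocks of length $n_\ell=\lfloor gwt_\ell/\ell\rfloor$.
\end{itemize}
We stop if $N'\le t_\ell$ or if the third group is conclusive, and we report the corresponding estimate. For the analysis, the three groups may be taken from three independent infinite streams. Then (\ref{chain}) is defined for all $\ell$ and is independent of $N'$.

\paragraph{Validity.}
We have $L\le\sigma(N')<\infty$. By Lemma \ref{cert}, the error probability is at most $\de-\xi\de/2+\sum_{\ell\ge1}(\xi\de/4)^\ell\le\de$.

\paragraph{Sample size.}
Since $t_{\ell+1}\ge(1+\xi)t_\ell$, we have $\sum_{\ell\le L}t_\ell\le2t_L/\xi$. Therefore
\[
N\le t_L+(4+g)wM\sum_{\ell\le L}t_\ell\le(1+C_\eta\,d\,c)\,t_L.
\]
Conditioning on $N'$ and applying Lemma \ref{over} gives
\[
\E_\se t_L\le\E_\se t_{\sigma(N')}\le[\rho(1+2\xi)+\xi]\,B(\se)\le(1+\eta)(1+c)B(\se).
\]

\paragraph{Number of stages.}
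We have $wt_1=u_1$. If $wt_\ell\ge u_j$ and $J_\ell\ge F_\se(wt_\ell)$, then $wt_{\ell+1}\ge(1+c)u_j+cF_\se(u_j)=u_{j+1}$. Let $\tau$ be the first $\ell$ with $wt_\ell\ge n^*(\se)$. By Lemma \ref{jump}, $\E_\se\tau\le K_c(\se)/(1-\xi)$.

Consider $\ell=\tau+i$ with $i\ge\lfloor\xi\tau\rfloor$. Then $\ell\le2(i+1)/\xi$ and $wt_\ell\ge\rho^in^*(\se)\ge\xi(i+1)n^*(\se)$. Hence $n_\ell\ge a_0n^*(\se)$. By Lemma \ref{cert}, given the sequence (\ref{chain}), the third groups at these stages are conclusive independently, each with probability at least $1-\xi$. It follows that
\[
\E_\se L\le(1+\xi)\E_\se\tau+\frac\xi{1-\xi}\le\frac{1+2\xi}{1-\xi}K_c(\se)\le(1+\eta)K_c(\se).
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{kstage}}

Assume (i), with $C\ge1$. Apply Theorem \ref{lower} to the budget $CB$, with $\eta=1/(k+2)$ and $c=10^5\eta^{-4}$. Since $1-2\de-\eta>0$, the stage number of $CB$ is at most $k/(1-\eta)<k+1$ at every $\se$. By the remark after (\ref{comp}), $K_{Cc}\le k$.

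Assume (ii). Take $\xi=\de/(2k)$, and use (\ref{chain}) with $\rho=1+c$, $\ga=c$ and $w=1$. In stages $1,\dots,k-1$, compute $J_1,\dots,J_{k-1}$. In stage $k$, draw $M$ blocks of length $a_0\lfloor t_k\rfloor$. Report the estimate of this sample if it is conclusive, and any value otherwise.

By Lemma \ref{jump}, $t_k\ge u_k\ge n^*(\se)$ with probability at least $1-(k-1)\xi$. By Lemma \ref{cert}, the error probability is then at most $k\xi+\xi\de/4\le\de$. The tail bound in Lemma \ref{jump} gives $\E_\se J_\ell\le6C_0B(\se)$, and $F_0\le2B(\se)$. Hence $\E_\se N$ is at most $B(\se)$ times a constant that depends only on $c,k,d$ and $\de$. \qed

\section{Proof of Theorem \ref{exact}}

Define
\[
H_k(y)=\sum_{i=1}^k\frac{(1-e^{-y})^i}i,\qquad y\ge0.
\]
Then $H_k(0)=0$ and $H_k'(y)=1-(1-e^{-y})^k$, so $H_k$ is increasing and concave.

\begin{lemma}\label{blind}
Let $1\le m\le n$ and $0<a\le1$. Let $p$ have the beta distribution with parameters $(a,n-m+1)$, and let $Z$ be the number of successes in $m$ trials with success probability $p$. Put $y=P\{Z\ge1\}/a$. For each fixed $k$,
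\[
P\{1\le Z\le k\}\le a\,[H_k(y)+2k/n+o(1)]
\]
as $a\to0$, uniformly in $m$ and $n$.
\end{lemma}

\begin{proof}
Write $\mathrm{Be}$ for the beta function. Since $\mathrm{Be}(a,n-m+1)\ge\mathrm{Be}(a,n+1)$, we have for $1\le i\le\min(k,m)$ that
\[
P\{Z=i\}\le\binom mi\frac{\mathrm{Be}(i+a,n-i+1)}{\mathrm{Be}(a,n+1)}\le\Bigl(\frac mn\Bigr)^i\frac{\Gamma(i+a)}{\Gamma(a)\,i!}=\frac ai\Bigl(\frac mn\Bigr)^i(1+o(1)).
\]
Put $v=\ln\frac{n+2}{n-m+2}$. Then $P\{Z=0\}=\prod_{l=n-m+1}^n\frac l{l+a}\le e^{-av}$, so $y\ge(1-e^{-av})/a$. As $a\to0$, the decreasing functions $\exp\{-(1-e^{-av})/a\}$ converge to $e^{-v}$ uniformly in $v\ge0$. Since $1-e^{-v}=m/(n+2)$, it follows that
\[
m/n\le1-e^{-y}+2/n+o(1).
\]
Finally, $x^i/i$ is increasing and $1$-Lipschitz on $[0,1]$. Summing over $i$ proves the lemma.
\end{proof}

\paragraph{Necessity.}
Take a scheme which shows that $(R,\kappa)$ is feasible. Give $p$ the prior density $ap^{a-1}$, and let $a\to0$. Probabilities and expectations without a subscript include this prior. Let $S_a$ be the total number of successes observed.

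Wald's identity gives $\E S_a=\E[pN]\le R+o(1)$. Under the prior, $\ln(1/p)$ is exponential with mean $1/a$, so $a\E L\le\kappa+o(1)$. Along a subsequence, $S_a$ converges in law to a variable $S$ with $\E S\le R$. Put $s=P\{S\ge1\}$.

Given the terminal data, with $S_a=k$, the posterior is beta with parameters $(k+a,N-k+1)$. An estimate is acceptable only if $\ln p$ lies in a certain interval of length $\ln\frac{1+\vep}{1-\vep}$.

If $k=0$, the posterior density of $\ln p$ is at most $a$, because $\mathrm{Be}(a,N+1)\ge x^a(1-x)^N/a$ for all $x\in(0,1)$. The posterior error probability is then $1-O(a)$. For fixed $k\ge1$, the posterior law of $Np$ tends in total variation to that of $G_k$ as $N\to\infty$ and $a\to0$. The posterior error probability is then at least $\err(k)-o(1)$. Moreover, $P\{S_a\ge1,\ N\le n_0\}\le n_0a\to0$ for each fixed $n_0$. Validity therefore gives $\sum_{k\le k_0}\err(k)P\{S=k\}\le\de$ for every $k_0$, so $\E\,\err(S)\le\de$.

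Call a nonempty stage \emph{blind} if no success precedes it. Suppose that such a stage takes the sample size from $n-m$ to $n$. Given the past, its number of successes has the law in Lemma \ref{blind}. Let $y$ be the corresponding value. With all sums taken over blind stages,
\[
a\,\E\sum1\le\kappa+o(1),\qquad a\,\E\sum y=P\{S_a\ge1\}\to s,\qquad a\,\E\sum\frac1n\to0.
\]
The last limit holds because the values of $n$ are distinct, so that $\sum1/n\le n_0+L/n_0$ for every $n_0$.

If $1\le S_a\le k$, then some blind stage has between $1$ and $k$ successes. Lemma \ref{blind} gives
\[
P\{1\le S_a\le k\}\le a\,\E\sum H_k(y)+o(1).
\]
Bound $H_k$ by its tangent line at $s/\kappa$, whose intercept is nonnegative. In the limit we obtain $P\{1\le S\le k\}\le\kappa H_k(s/\kappa)$. This proves (\ref{front}).

A Poisson observation with mean $\lm<1$ can be generated as the number of successes in a Poisson$(1)$ number of Bernoulli$(\lm)$ trials. Any Poisson scheme thus gives a binomial scheme with the same error probability, expected sample size and expected number of stages. Hence (\ref{front}) is necessary in the Poisson case too.

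\paragraph{Sufficiency.}
Let $S$ satisfy (\ref{front}). Then $s\ge1-\de>0$, and we put $y=s/\kappa$. Suppose first that we can observe a Poisson process of rate $p$ on $(0,\infty)$. With probability $1-s$, stop at once and report $0$. Otherwise proceed as follows.

Inspect the process at the times $e^{(j+U)y}$, $j\in\mathbb Z$, where $U$ is uniform on $[0,1]$. Let $\tau$ be the first inspection time by which a point has occurred, and let $Z$ be the number of points up to $\tau$. Summing over $j$ and averaging over $U$ gives, for each Borel set $D$,
\[
P\{Z=k,\ p\tau\in D\}=\frac1y\int_De^{-x}\frac{[x(1-e^{-y})]^k}{k!}\,\frac{dx}x=\frac{(1-e^{-y})^k}{ky}\,P\{G_k\in D\}.
\]
By (\ref{front}), the law of $S$ given $S\ge1$ stochastically dominates that of $Z$. Using only $Z$ and an independent random number, we can therefore draw $S'\ge Z$ with this conditional law.

Let $\tau'=\tau$ if $S'=Z$. Otherwise let $\tau'$ be the time of point number $S'$. Given $(Z,S')$, the variable $p\tau'$ is a gamma variable with shape $Z$ plus $S'-Z$ independent standard exponential variables, so it has the law of $G_{S'}$. Report $x_{S'}/\tau'$, where $x_k$ attains the minimum in $\err(k)$. For every $p$, the overall error probability is $1-s+s\,\E\,\err(S')=\E\,\err(S)\le\de$.

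To carry this out in stages, first observe $(0,1]$. Then observe up to the successive inspection times until $\tau$ is found. After that, put $h=[\ln(3+\tau)]^{-1/2}$ and observe up to the times $\tau(1+h)^i$, $i=1,2,\dots$, until $\tau'$ is reached. Times below $1$ need no new stage. The total time observed is at most $1+(1+h)\tau'$, and the number of stages is at most
\[
3+y^{-1}\ln(1+\tau)+2\,[\ln(3+\tau)]^{1/2}\ln(\tau'/\tau).
\]

The joint law of $(p\tau,p\tau')$ does not depend on $p$. Both variables have finite mean and stochastically dominate a standard exponential variable, so $\E\ln^2(\tau'/\tau)<\infty$. By dominated convergence, $p\,\E[1+(1+h)\tau']\to\E S'$ as $p\to0$. By the Jensen and Cauchy--Schwarz inequalities, the expected number of stages is at most $y^{-1}\ln(1/p)+O(\sqrt{\ln(2/p)})$. Multiplying by $s$ gives the limits $\E S\le R$ and $s/y=\kappa$. The same estimates give the required boundedness.

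It remains to produce the process. For Bernoulli data, place the trials at the points of an independent Poisson process of rate $1$. The successes form a Poisson process of rate $p$, and the expected number of trials equals the expected time observed. For Poisson data, place $X_i$ points uniformly in $(i-1,i]$. The sample size then exceeds the time observed by at most $1$. \qed

\section{Proof of Theorem \ref{power}}

\begin{lemma}\label{ineq}
For the Bernoulli or Poisson family parameterized by its mean, and for every integer $n\ge0$,
\[
\max\Bigl\{\tfrac12-n|\se-\se'|,\ \tfrac14e^{-2nI(\se,\se')}\Bigr\}\le\beta_n(\se,\se')\le4e^{-n(\sqrt\se-\sqrt{\se'})^2},
\]
where $I(\se,\se')=\E_\se\ln(dP_\se/dP_{\se'})$ is the Kullback--Leibler divergence for one observation.
\end{lemma}

\begin{proof}
The first lower bound holds because the total variation distance for $n$ observations is at most $n|\se-\se'|$. The second follows from the data processing inequality, which gives $nI\ge\frac12\ln\frac1{4\beta_n}$.

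For the upper bound, let $\Lambda$ be the likelihood ratio of $\se'$ to $\se$ for $n$ observations. In both families, $\E_\se\sqrt\Lambda\le r:=e^{-n(\sqrt\se-\sqrt{\se'})^2/2}$. The event $\{\Lambda<4r^2\}$ therefore has $P_\se$-probability at least $\frac12$ and $P_{\se'}$-probability at most $4r^2$.
\end{proof}

Put $\omega=2b-1$. To prove attainability, sample until the first success, at time $\tau$. Then report the mean of $\lceil2\de^{-1}\vep^{-2}(2\tau/\de)^\omega\rceil$ new observations. We have $2\tau/\de\ge1/p$ with probability at least $1-\de/2$. In that case Chebyshev's inequality bounds the error probability by $\de/2$. Since $\E_p\tau^\omega=O(p^{-\omega})$, this scheme meets $Cp^{-\omega}$ for large $C$.

Next we show that, uniformly in $t\ge0$ and $p$,
\begin{equation}\label{Fp}
F_p(t)\asymp\min(t+1,\,1/p)^\omega.
\end{equation}
It suffices to consider integers $t=n$. For the upper bound, put $p_0=1/(4n+4)$. If $p\ge p_0$, use $F_p(n)\le2B(p)$. Otherwise Lemma \ref{ineq} gives $\beta_n(p,p_0)\ge\frac14$, so $F_p(n)\le4B(p_0)$.

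For the lower bound, consider any $p'$. If $p'\le4p$, then $B(p')$ is at least a constant times $p^{-\omega}$. If $p'>4p$, Lemma \ref{ineq} shows that $B(p')/\beta_n(p,p')$ is at least a constant times $(p')^{-\omega}e^{np'/4}$. This is at least a constant times $(n+1)^\omega$, and (\ref{Fp}) follows.

For small $p$, the sets $A(p)$ and $A(2p)$ are disjoint, so Lemma \ref{ineq} gives $n^*(p)\ge1/(3p)$. Lemma \ref{early} gives $n^*(p)=O(p^{-\omega})$.

The sequence $u_j$ grows at least geometrically, so it passes any given constant in $O(1)$ steps. By (\ref{Fp}), $\ln u_{j+1}=\omega\ln u_j+O(1)$ as long as $1\le u_j\le1/p$. It therefore first reaches $1/(3p)$ at step $\ln\ln(1/p)/\ln\omega+O(1)$. One more step takes it to at least a constant times $p^{-\omega}$, and $O(1)$ further steps take it past $n^*(p)$. \qed

\section{Proof of Theorem \ref{tower}}

\paragraph{Part (i).}
From one observation, form a finite positive upper confidence limit $\bar\lm$ of level $1-\de/2$. Report the mean of $\lceil2\bar\lm\exp_k(\bar\lm)^2/\de\rceil$ new observations. This scheme is valid by Chebyshev's inequality.

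\paragraph{Part (ii).}
Suppose that a valid scheme has $\E_{\lm_0}N<\infty$ for some $\lm_0$. Put $B(\lm)=\max(1,\E_\lm N)$, $\eta=1/(k+2)$ and $c=10^5\eta^{-4}$.

For large $\lm$ we have $I(\lm,\lm_0)\le\lm^2$, so Lemma \ref{ineq} gives $F_\lm(t)\le4B(\lm_0)e^{2\lm^2t}$. Hence $u_{j+1}\le e^{3\lm^2u_j}$ for $j\ge1$ and large $\lm$. Since $u_1$ does not depend on $\lm$, induction gives $u_j\le\exp_{j-1}(\lm^{j+1})$ for $2\le j\le k$ and large $\lm$. Thus $u_k=o(\exp_k(\lm))$.

On the other hand, $A(\lm)$ and $A(\lm+3/\exp_k(\lm))$ are disjoint, so Lemma \ref{ineq} gives $n^*(\lm)\ge\exp_k(\lm)/9$. Hence $K_c(\lm)\ge k+1$ for large $\lm$. Since $(1-\eta)(k+1)>k$, Theorem \ref{lower} shows that $P_\lm\{L>k\}>0$.

\paragraph{Part (iii).}
Put $B(\lm)=(1+\lm)\exp_k(\lm)^2$. We first show that $n^*=O(B)$. Let $n\ge CB(\lm)$ with $C$ large. If $\beta_n(\lm,\lm')>\de$, then Lemma \ref{ineq} gives
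\[
|\lm'-\lm|\le\frac{3\sqrt{\ln(4/\de)/C}}{\exp_k(\lm)}.
\]
The derivative of $\ln\exp_k$ on $[0,\lm+1]$ is $O(\exp_k(\lm))$. So for $C$ large enough, independently of $\lm$, we have $\exp_k(\lm')\le2\exp_k(\lm)$ and $\lm\in A(\lm')$. Thus $\lm$ is a common point, and $n^*=O(B)$.

Splitting the infimum in $F_\lm$ at $\lm'=\lm/4$ and using Lemma \ref{ineq}, we obtain
\[
F_\lm(n)\ge\min\{B(\lm/4),\ e^{n\lm/4}/4\}.
\]
Let $c\ge8$, so that $u_1\ge16$. For $\lm$ above a threshold that does not depend on $c$, we have $B(\lm/4)\ge\exp_{k-1}(4\lm)$, and induction gives $u_j\ge\exp_{j-1}(4\lm)$ for $2\le j\le k$.

Let $D$ be the maximum of the derivative of $x\mapsto\ln B(x^2)$ on $[0,\sqrt\lm]$. Then $D\le1+4\sqrt\lm\prod_{i=1}^{k-1}\exp_i(\lm)$. After raising the threshold, we have $n:=\lfloor u_k\rfloor\ge D^2$. For every $\lm'<\lm$,
\[
\ln B(\lm')+n(\sqrt\lm-\sqrt{\lm'})^2\ge\ln B(\lm)-\frac{D^2}{4n}\ge\ln B(\lm)-\frac14.
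\]
Since $B$ is increasing, Lemma \ref{ineq} now gives $F_\lm(u_k)\ge B(\lm)/6$. For large $c$, therefore, $u_{k+1}\ge cB(\lm)/6\ge n^*(\lm)$.

Below the threshold $n^*$ is bounded, so $u_1\ge n^*(\lm)$ for large $c$. Hence $K_c\le k+1$ everywhere, and Theorem \ref{kstage} applies. \qed

\end{document}
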